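\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title[Differential Games with Delayed Controls]{Stochastic Zero-Sum Differential Games with Delayed Controls: Dependence of the Values on the Delays and Effective Hamilton-Jacobi-Isaacs Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

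\begin{abstract}
We study stochastic zero-sum differential games whose drift, diffusion coefficient and running cost depend on the state path and on the controls of both players at constant delays $r=(r_1,\dots,r_k)$. The coefficients are bounded and Lipschitz, the control sets are compact, and the objective is an expected cost. No convexity, nondegeneracy or Isaacs condition is imposed. We prove that, along a convergent sequence $r^n$, the lower (or upper) values of all such games converge if and only if the sign of $\langle z,r^n\rangle$ is eventually constant for every integer vector $z$. In particular, the values of all games are continuous at $r$ exactly when the delays are rationally independent. The same criterion governs time-discretized games in mixed strategies with delays on the grid, and this assigns a canonical mixed value to every game. When the delays vanish with convergent signs and the coefficients are Markovian in the state, the limit is given by the unique bounded viscosity solution of a Hamilton-Jacobi-Isaacs equation. Its Hamiltonian is the value per site of a game on an ordered abelian group, which for one delay is a mean-payoff game. In general this is not the equation obtained by setting the delays to zero.
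\end{abstract}

\maketitle

\section{Introduction}

The theory of two-player stochastic zero-sum differential games (SZSDGs) in nonanticipative strategies goes back to Fleming and Souganidis \cite{FS}, who identified the lower and upper values with viscosity solutions of Hamilton-Jacobi-Isaacs (HJI) equations; see also \cite{BL}. Without the Isaacs condition, Buckdahn, Li and Quincampoix \cite{BLQ} obtained a value in mixed strategies as a limit along time grids, and S\^irbu \cite{Si} gave a continuous-time formulation. Games that depend on the path of the state were treated in \cite{PZ,PTZ,Zh}, and Tang and Zhou \cite{TZ} proved a comparison principle for the corresponding path-dependent equations. In all these works a control acts at the moment when it is chosen.

Saporito \cite{Sa} let the coefficients depend on the path of the control, and Moon \cite{Mo} formulated the corresponding SZSDGs and their HJI equations. The main example in both papers is a delay in the controls. We consider this example in the general form
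\[
dx_s=f(s,X,e_s)\,ds+\sigma(s,X,e_s)\,dB_s,\qquad e_s=(a_s,a_{s-r_1},\dots,a_{s-r_k}),
\]
where $a=(u,v)$ is the pair of controls and $X$ is the state path. In \cite{Mo,Sa}, as in the one-player theory \cite{dF,GM}, the delays are fixed. In practice they are known only approximately, they are rounded in computations, and they are dropped when they are small. One therefore needs to know how the values depend on $r$. The usual stability estimates say nothing about this. However close $r_i$ and $r_i'$ are, a rapidly switching control makes $a_{s-r_i}$ and $a_{s-r_i'}$ unrelated, and the players may profit from such switching.

We answer the question for bounded Lipschitz coefficients, compact control sets and expected costs. Call $\chi_r(z):=\sgn\langle z,r\rangle$, $z\in\Z^k$, the \emph{sign pattern} of $r$.
\begin{enumerate}[(1)]
\item Let $r^n\to r$. The lower values of all games converge if and only if $\chi_{r^n}$ converges pointwise, and the same holds for the upper values. The limits depend only on $r$ and on the limiting pattern (Theorem \ref{main}). Hence the values are continuous at rationally independent delays and have one-sided limits along analytic arcs. At every other delay vector, some game has a discontinuous value.
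\item The criterion also holds for games with simultaneous randomized moves on grids that contain the delays and whose mesh tends to zero. Every game thus has a canonical mixed value, obtained from any rounding that preserves the integer relations among the delays (Corollary \ref{cor}).
\item If $r^n\to0$, the patterns converge to $\chi$, and the coefficients are Markovian in the state, then the limit solves a finite-dimensional HJI equation (Theorem \ref{hom}). Its Hamiltonian is the value per site of a game on the ordered group $\Z^k/\chi^{-1}(0)$. It equals the undelayed Hamiltonian in the convex-concave case. In general the two can be prescribed independently (Corollary \ref{examples}).
\end{enumerate}
We are not aware of earlier results of this kind for games with a general nonlinear coupling of present and delayed controls, even for continuity in a single positive delay.

The closest work concerns one player and deterministic dynamics. The difference between commensurate and noncommensurate delays is central to the relaxation theory of Rosenblueth, Vinter, Warga and Zhu \cite{RV,RWZ}, where the delays are fixed. Bonalli, H\'eriss\'e and Tr\'elat \cite{BHT} proved continuity of Pontryagin extremals with respect to the delays under structural assumptions. Sensitivity to rational relations is also classical in the stability theory of difference equations \cite{AH}. In a game, the order of the numbers $\langle z,r\rangle$ matters as well as the relations among them, because it decides which player commits first. The topology on sign patterns is the usual one on orderings of a group \cite{Sik}, with ties allowed.

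The proof uses no dynamic programming on the space of control paths. We cut the time axis into finite sets, called tiles, so that $s$ and $s-r_i$ usually lie in the same tile and the frequencies of the shapes depend on finitely many signs. The idea of such tilings is due to Ornstein and Weiss \cite{OW}, and we build them with the random coupling of \cite{AS,KT}. By playing a finite game in each tile, a player can enforce a linear inequality on occupation times, in the spirit of \cite{Bl,KS}. We then show that enforcing such inequalities is enough to determine the value. This step uses a scheme in which a player announces the inequality, as derivatives are announced in \cite{KoS}. It also uses the convergence method of \cite{BS} and the treatment of time-measurable Hamiltonians in \cite{Ba,Is}. The effective Hamiltonian plays the role of the ergodic constant in singular perturbation theory \cite{AB}.

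Section \ref{s2} fixes notation and proves a comparison lemma, and Section \ref{s3} defines the games. Section \ref{s4} contains the analytic part of the argument. The dependence on the delays is established in Section \ref{s5}. Section \ref{s6} treats vanishing delays and ends with some open problems.

\section{Notation and Preliminaries}\label{s2}

We write $\|\cdot\|$ for supremum norms and $|F|$ for the cardinality of a finite set $F$. The control sets $\mathrm U$ and $\mathrm V$ are nonempty compact subsets of Euclidean spaces. Put $\mathrm A:=\mathrm U\times\mathrm V$ and $\mathrm E:=\mathrm A^{k+1}$, and fix $\bar a=(\bar u,\bar v)\in\mathrm A$. Delay vectors belong to $[0,\infty)^k$, and $\sgn0=0$.

\begin{definition}
We write $r^n\to(r,\chi)$ if $r^n\to r$ and $\chi_{r^n}(z)\to\chi(z)$ for every $z\in\Z^k$.
\end{definition}

By a diagonal argument, every bounded sequence has a subsequence that converges in this sense.

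\begin{lemma}\label{group}
\begin{enumerate}[(i)]
\item Let $r^n\to(r,\chi)$. Then $\chi(z)=\chi_r(z)$ whenever $\langle z,r\rangle\ne0$. The set $\chi^{-1}(0)$ is a subgroup, and $G:=\Z^k/\chi^{-1}(0)$ is a totally ordered group whose positive elements are the classes with $\chi=1$. The formula $\tau(z):=\langle z,r\rangle$ defines a nondecreasing homomorphism $G\to\R$.
\item For every $r$ there are rational vectors $r^n\to(r,\chi_r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion of (i) is clear, and it implies the last. Each axiom of a subgroup or of an invariant order involves finitely many vectors, so it passes from $\chi_{r^n}$ to $\chi$. For (ii), the orthogonal complement of $\chi_r^{-1}(0)$ is a rational subspace containing $r$. Take rational points of this subspace that tend to $r$. They are eventually nonnegative, since $r_i=0$ forces $r_i^n=0$.
\end{proof}

The classes of the unit vectors in $G$ are denoted by $\gamma_1,\dots,\gamma_k$. They are nonnegative. We set $\gamma_0:=0$ and $r_0:=0$.

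For a bounded Borel function $\phi$ on $\mathrm A$, let
\[
\val^{\mathsf L}\phi:=\sup_v\inf_u\phi,\qquad
\val^{\mathsf M}\phi:=\inf_{\nu_1}\sup_{\nu_2}\iint\phi\,d\nu_1d\nu_2,\qquad
\val^{\mathsf U}\phi:=\inf_u\sup_v\phi,
\]
where $\nu_1,\nu_2$ are probability measures on $\mathrm U,\mathrm V$. These operators are monotone, commute with the addition of constants, and satisfy $\val^{\mathsf L}\le\val^{\mathsf M}\le\val^{\mathsf U}$. We write $\val_a$ to indicate the variable.

Let $\mathrm C$ be a compact metric space. \emph{Markovian data over $\mathrm C$} are bounded continuous functions $f,\sigma,l$ of $(t,x,c)$ and $m$ of $x$, Lipschitz in $(t,x)$ uniformly in $c$. Here $x$ ranges over a Euclidean space. Data given on a time interval are extended constantly in $t$. Define $\mathcal H(t,x,q,P)\in C(\mathrm C)$ by
\begin{equation}\label{ham}
\mathcal H(t,x,q,P)(c):=\langle f(t,x,c),q\rangle+\tfrac12\Tr\bigl(\sigma\sigma^\top(t,x,c)P\bigr)+l(t,x,c),
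\end{equation}
and put $\mathcal H[w]:=\mathcal H(t,x,\partial_xw,\partial_{xx}w)$. A viscosity sub-solution of $\partial_tw+F[w]=0$ is an upper semicontinuous function $w$ with $\partial_t\psi+F[\psi]\ge0$ at the local maxima of $w-\psi$, for all smooth $\psi$. Super-solutions are defined symmetrically.

\begin{lemma}\label{comp}
Take Markovian data over $\mathrm C$, numbers $T_0<T$ and $C_0>0$. Let $\overline w$ and $\underline w$ be bounded, respectively upper and lower semicontinuous for $t\in(T_0,T]$, with $\overline w(T,\cdot)\le m\le\underline w(T,\cdot)$. Suppose that for all $R,\beta>0$ there are continuous functions $b:(T_0,T]\to[0,\beta]$ and $\Gamma:(T_0,T)\times C(\mathrm C)\to\R$ such that
\[
\Gamma(t,0)=0,\qquad \Gamma(t,\pi)-\Gamma(t,\pi')\le C_0\|(\pi-\pi')^+\|,
\]
and such that, for $t\in(T_0,T)$, $\overline w-b$ is a sub-solution (upper sign) and $\underline w+b$ is a super-solution (lower sign) of
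\begin{equation}\label{pert}
\partial_tw+\Gamma(t,\mathcal H[w])\pm C_0\bigl(\|\mathcal H[w]\|-R\bigr)^+=0 .
\end{equation}
Then $\overline w\le\underline w$.
\end{lemma}

With $b=0$ and a fixed $\Gamma$, this contains the usual comparison principle for $\partial_tw+\Gamma(t,\mathcal H[w])=0$.

\begin{proof}
Suppose that $(\overline w-\underline w)(t_0,x_0)=4\epsilon>0$. Let $\varphi(x):=(1+|x|^2)^{1/2}$ and $\epsilon_0:=\epsilon(t_0-T_0)$, and take $\varsigma\in(0,1)$ with $\varsigma\varphi(x_0)\le\epsilon$. Put
\[
\Theta_\lambda(t,x,x'):=\overline w(t,x)-\underline w(t,x')-\frac\lambda2|x-x'|^2-\varsigma\varphi(x)-\frac{\epsilon_0}{t-T_0}.
\]
For large $\lambda$, use the hypothesis with $\beta=1/\lambda$ and $R=C_1\lambda$, where $C_1$ is specified below. The function $\Theta_\lambda-2b$ attains a maximum, which is at least $\epsilon$, at some point $(t,x,x')$. Hence $\lambda|x-x'|^2\le2\|\overline w\|+2\|\underline w\|$. Since $\sup\Theta_\lambda$ decreases to a finite limit,
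\[
\tfrac\lambda4|x-x'|^2\le\sup\Theta_{\lambda/2}-\sup\Theta_\lambda+2/\lambda\longrightarrow0 .
\]
In particular $t<T$ for large $\lambda$.

Apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL}, with time reversed. The one-sided bound on time derivatives that it requires follows from \eqref{pert}. With $q:=\lambda(x-x')$, it gives $(p_1,q+\varsigma D\varphi,P+\varsigma D^2\varphi)$ in the closed superjet of $\overline w-b$ at $(t,x)$ and $(p_2,q,P')$ in the closed subjet of $\underline w+b$ at $(t,x')$, where
\[
p_2-p_1=\frac{\epsilon_0}{(t-T_0)^2},\qquad
-3\lambda\,\mathrm{Id}\le\begin{pmatrix}P&0\\0&-P'\end{pmatrix}\le3\lambda\begin{pmatrix}\mathrm{Id}&-\mathrm{Id}\\-\mathrm{Id}&\mathrm{Id}\end{pmatrix}.
\]
Let $\pi,\pi'$ be the values of $\mathcal H$ at these jets. Their norms are at most $C_1\lambda$ for a constant $C_1$ that depends only on the data and on $\|\overline w\|,\|\underline w\|$. With this $C_1$, the last term of \eqref{pert} vanishes. The matrix inequality gives $\pi-\pi'\le C(\lambda|x-x'|^2+|x-x'|+\varsigma)$ on $\mathrm C$. Therefore
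\[
\frac{\epsilon_0}{(T-T_0)^2}\le p_2-p_1\le\Gamma(t,\pi)-\Gamma(t,\pi')\le C_0C\bigl(\lambda|x-x'|^2+|x-x'|+\varsigma\bigr).
\]
Letting $\lambda\to\infty$ and then $\varsigma\to0$ gives a contradiction.
\end{proof}

\section{Problem Formulation}\label{s3}

Fix a horizon $T$, an initial state $x_0\in\R^d$ and a Borel control history $\eta:(-\infty,0)\to\mathrm A$. Let $B$ be a $p$-dimensional Brownian motion. Given controls $u,v$, put $a_s:=(u_s,v_s)$ for $s\ge0$ and $a_s:=\eta_s$ for $s<0$. With $e_s:=(a_{s-r_i})_{i=0}^k$, the state path $X=(x_s)_{s\le T}$ and the cost are given by
\begin{align}
dx_s&=f(s,X,e_s)\,ds+\sigma(s,X,e_s)\,dB_s,\label{sde}\\
J(r;u,v)&:=\E\Bigl[\int_0^Tl(s,X,e_s)\,ds+m(X)\Bigr].\label{cost}
\end{align}
Player 1 chooses $u$ and minimizes. Player 2 chooses $v$ and maximizes. By a \emph{game} we mean data $(T,\mathrm U,\mathrm V,x_0,\eta,f,\sigma,l,m)$ with the following property.

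\begin{assumption}\label{A1}
The functions $f,\sigma,l,m$ are bounded, $m$ is Lipschitz in the supremum norm, and for $\psi=f,\sigma,l$,
\[
|\psi(s,X,e)-\psi(s',X',e')|\le L\bigl(|s-s'|+\|X_{\cdot\wedge s}-X'_{\cdot\wedge s'}\|+|e-e'|\bigr).
\]
\end{assumption}

Equation \eqref{sde} has a unique strong solution for every progressively measurable $\mathrm E$-valued process $e$. By the Burkholder-Davis-Gundy and Gronwall inequalities, the costs of two such processes differ by at most
\begin{equation}\label{stab}
C\Bigl(\E\int_0^T|e_s-e'_s|^2ds\Bigr)^{1/2}.
\end{equation}

\begin{definition}
Admissible controls are the $\mathrm U$-valued or $\mathrm V$-valued processes that are progressively measurable for the augmented filtration of $B$, identified $ds\otimes d\mathbb P$-a.e. A nonanticipative strategy of Player 1 is a map $\alpha$ from controls $v$ to controls $u$ such that, for every $t$, $v=v'$ on $[0,t]$ implies $\alpha(v)=\alpha(v')$ on $[0,t]$. Strategies $\beta$ of Player 2 are defined likewise. The lower and upper values are
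\[
\mathbb L(r):=\inf_\alpha\sup_vJ(r;\alpha(v),v),\qquad \mathbb U(r):=\sup_\beta\inf_uJ(r;u,\beta(u)).
\]
\end{definition}

\begin{definition}
Let $h>0$ and $r\in h\Z^k$. In the \emph{sampled game}, the controls are constant on the cells $[jh,(j+1)h)$. At time $jh$ the players draw their actions independently, from Borel kernels that depend on $B|_{[0,jh]}$ and on all earlier actions. The filtration is generated by $B$ and the actions. We write $\mathbb M^-(r,h)\le\mathbb M^+(r,h)$ for the $\sup\inf$ and the $\inf\sup$ of \eqref{cost} over these behavior strategies.
\end{definition}

We call the three formulations the \emph{protocols} $\mathsf L$, $\mathsf U$ and $\mathsf M$. Once a protocol is fixed, $\val$ denotes the corresponding operator.

\begin{remark}\label{fix}
\begin{enumerate}[(1)]
\item A game started at a later time from a given state path has the same form, since that path can be absorbed in the coefficients. Unlike \cite{Mo}, we do not require c\`adl\`ag controls, and our objective is not recursive.
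\item A strategy $\beta$ is \emph{delayed} if there is a partition $0=s_0<\dots<s_{j_*}=T$ such that $\beta(u)$ on $[0,s_{j+1}]$ depends only on $u$ on $[0,s_j]$. Then for every $\alpha$ there is a control $v$ with $v=\beta(\alpha(v))$. It is obtained by iterating $\beta\circ\alpha$ a total of $j_*$ times. Thus Player 2 can use delayed strategies in protocol $\mathsf L$, and Player 1 can use them in protocol $\mathsf U$.
\end{enumerate}
\end{remark}

\section{Price Rules and Determinacy}\label{s4}

This section shows that a cost is determined once both players can enforce matching linear inequalities on occupation times. Throughout, $\mathrm C$ is a finite set.

A \emph{driver} is a process $\xi=(O^c,Y^c)_{c\in\mathrm C}$ of the form
\begin{equation}\label{driver}
O^c_t=\int_0^t\one_{\{c_s=c\}}ds,\qquad Y^c_t=\int_0^t\one_{\{c_s=c\}}dB_s,
\end{equation}
where $B$ is a Brownian motion on some filtered probability space and $(c_s)$ is progressively measurable. Let $\Xi_t$ be the space of continuous paths on $[0,t]$ that start at $0$ and have nondecreasing components $O^c$ with $\sum_cO^c_s=s$. It carries the uniform metric.

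The conditional law of $(o,y)=\xi_{t+\theta}-\xi_t$ given $\F_t$ belongs a.s.\ to the set $\mathcal P_\theta$ of laws $\nu$ under which
\begin{equation}\label{mom}
\begin{gathered}
o\ge0,\qquad\sum_co^c=\theta,\qquad\E^\nu y=0,\\
\E^\nu[y^c(y^{c'})^\top]=\one_{\{c=c'\}}\E^\nu[o^c]\,\mathrm{Id},\qquad\E^\nu|y|^4\le C_*\theta^2 .
\end{gathered}
\end{equation}
Here $C_*$ is a fixed Burkholder-Davis-Gundy constant. By Kolmogorov's criterion, the laws of all drivers form a tight family, and piecewise linear interpolations approximate $\xi$ in $\E\|\cdot\|$ uniformly over drivers.

\begin{assumption}\label{A2}
We are given a finite set $\mathrm K$, a number $\Delta>0$, and the following objects for each $\kappa\in\mathrm K$.
\begin{enumerate}[(i)]
\item A nondecreasing Lipschitz function $\Lambda_\kappa:\R^{\mathrm C}\to\R$ with $\Lambda_\kappa(0)=0$.
\item An \emph{inflow} $I_t^\kappa(\xi)$, nondecreasing and $1$-Lipschitz in $t\in[0,T]$. For every $t$, its restriction to $[0,(t+\Delta)\wedge T]$ is a continuous function of $\xi|_{[0,t]}\in\Xi_t$.
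\end{enumerate}
\end{assumption}

\begin{definition}
A \emph{price rule} on $[t,t']$ consists of a partition $(t_j)$ of mesh at most $\Delta$, Borel maps $\pi_j:\Xi_{t_j}\to\R^{\mathrm C}$ with finite range, and a tolerance $\delta>0$. The \emph{excess} of a driver on the $j$th interval is
\begin{equation}\label{excess}
D_j:=\E\bigl[\langle\pi_j,O_{t_{j+1}}-O_{t_j}\rangle\,\big|\,\F_{t_j}\bigr]-\sum_\kappa\bigl(I^\kappa_{t_{j+1}}-I^\kappa_{t_j}\bigr)\Lambda_\kappa(\pi_j).
\end{equation}
The driver \emph{stays below} the rule if $D_j\le\delta$ a.s.\ for all $j$. It \emph{stays above} the rule if $D_j\ge-\delta$ a.s.\ for all $j$.

A real functional $\mathcal J$ of drivers is \emph{determined by time $t$} if for every $\epsilon>0$ there are $W\in\R$ and rules $\pi^\pm$ on $[0,t]$ such that $\mathcal J\le W+\epsilon$ for all drivers that stay below $\pi^+$, and $\mathcal J\ge W-\epsilon$ for all drivers that stay above $\pi^-$.
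\end{definition}

A uniform limit of determined functionals is determined. Moreover, a rule can be \emph{refined}: pass to a finer partition, repeat each price, and divide the tolerance by the number of intervals. By the tower property, a driver that stays below or above the refined rule does so for the original one.

\begin{theorem}\label{det}
Let Assumption \ref{A2} hold. Let $f,\sigma,l$ be functions of $(s,X,c)$ that, together with $m$, satisfy Assumption \ref{A1} in $(s,X)$ on each interval of a finite partition of $[0,T]$. Let $\mathcal J$ be the cost \eqref{sde}--\eqref{cost} with $c_s$ in place of $e_s$. Then $\mathcal J$ is determined by time $T$.
\end{theorem}

We first treat Markovian data and a deterministic inflow. For $\mu\in[0,1]^{\mathrm K}$ and $\pi\in\R^{\mathrm C}$, let $\Gamma(\mu,\pi)$ be the point of $[\min\pi,\max\pi]$ nearest to $\sum_\kappa\mu_\kappa\Lambda_\kappa(\pi)$. For some constant $C_2$,
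\begin{equation}\label{gam}
\Gamma(\mu,\pi)-\Gamma(\mu,\pi')\le C_2\|(\pi-\pi')^+\|,\qquad|\Gamma(\mu,\pi)-\Gamma(\mu',\pi)|\le C_2\|\pi\|\,\|\mu-\mu'\|.
\end{equation}

\begin{lemma}\label{markov}
Let $0<t'-t\le\Delta$, and let $\mu:[t,t']\to[0,1]^{\mathrm K}$ be measurable. Write $D_j^\mu$ for \eqref{excess} with $\int_{t_j}^{t_{j+1}}\mu\,ds$ in place of the increment of $I$. Take Markovian data over $\mathrm C$, start the state from $x_0$ at time $t$, and put $\mathcal C:=\int_t^{t'}l(s,x_s,c_s)ds+m(x_{t'})$.
\begin{enumerate}[(i)]
\item There are numbers $W^+\le W^-$, bounded by $\|m\|+T\|l\|$, with the following property. For every $\epsilon>0$ there are rules $\pi^\pm$ on $[t,t']$, of tolerance $\delta$, such that for every driver and every $A\in\F_t$,
\[
\pm D^\mu_j\le\delta\text{ on }A\text{ for all }j\quad\Longrightarrow\quad\pm\bigl(\E[\mathcal C|\F_t]-W^\pm\bigr)\le\epsilon\text{ on }A .
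\]
\item If $\mu$ is constant, then $W^+=\overline w(t,x_0)$ and $W^-=\underline w(t,x_0)$, where $\overline w$ is a sub-solution and $\underline w$ a super-solution of $\partial_sw+\Gamma(\mu,\mathcal H[w])=0$ for $s\in(2t-t',t')$. Both differ from $m$ by at most $C\sqrt{t'-s}$. The constant $C$ depends only on $T$, the state dimension, and the bounds and Lipschitz constants of the data.
\end{enumerate}
\end{lemma}

\begin{proof}
Shift time so that $t=0$, and extend $\mu$ to $[-t',t']$ as an even function.

\emph{Step 1: two schemes.} Let $\theta$ divide $t'$, and put $t_j:=j\theta$. Let $\mu_j$ be the average of $\mu$ over $[t_j,t_{j+1}]$. Let $\Pi$ be a finite $\theta$-net of the ball of radius $1/\theta$ in $\R^{\mathrm C}$. Define
\[
\mathcal P_j^\pm(\pi):=\bigl\{\nu\in\mathcal P_\theta:\ \pm\bigl(\E^\nu\langle\pi,o\rangle-\theta\,\Gamma(\mu_j,\pi)\bigr)\le\theta^2\bigr\}.
\]
These sets are nonempty, because a driver can stay at a minimizer or a maximizer of $\pi$. With the coefficients evaluated at $(t_j,x,c)$, put
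\[
S_j^\nu\psi(x):=\E^\nu\Bigl[\sum_cl\,o^c+\psi\Bigl(x+\sum_c(f\,o^c+\sigma y^c)\Bigr)\Bigr].
\]
Start from $w^\pm=m$ at time $t'$ and define, down to time $-t'$,
\begin{equation}\label{scheme}
w_j^+:=\min_{\pi\in\Pi}\sup_{\nu\in\mathcal P_j^+(\pi)}S_j^\nu w^+_{j+1},\qquad
w_j^-:=\max_{\pi\in\Pi}\inf_{\nu\in\mathcal P_j^-(\pi)}S_j^\nu w^-_{j+1}.
\end{equation}
By induction, all functions appearing here are bounded and Lipschitz in $x$. Both schemes are monotone and commute with the addition of constants. Let $m_\epsilon$ be a mollification of $m$ at scale $\epsilon\le1$. Then $|S_j^\nu m_\epsilon-m_\epsilon|\le C\theta/\epsilon$ by the first and second moments in \eqref{mom}. Summing and optimizing in $\epsilon$, we get
\begin{equation}\label{barrier}
|w_j^\pm-m|\le C\sqrt{t'-t_j},
\end{equation}
with $C$ as in (ii). If $\psi$ is smooth with bounded derivatives, Taylor's formula and \eqref{mom} give, uniformly in $\nu$, $j$ and $x$,
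\begin{equation}\label{taylor}
S_j^\nu\psi(t_{j+1},\cdot)-\psi(t_j,\cdot)=\theta\,\partial_t\psi+\E^\nu\langle\mathcal H[\psi],o\rangle+O(\theta^{3/2}).
\end{equation}

\emph{Step 2: comparison of the limits.} Let $\overline w$ be the upper half-relaxed limit of $w^+$ as $\theta\to0$, and let $\underline w$ be the lower half-relaxed limit of $w^-$. Given $R,\beta>0$, choose a continuous $\tilde\mu$ with values in $[0,1]^{\mathrm K}$ such that
\[
b(s):=C_2R\int_s^{t'}\|\mu-\tilde\mu\|\,ds'\le\beta\qquad\text{on }[-t',t'].
\]
The step functions $(\mu_j)$ converge to $\mu$ in $L^1$. Hence $b_j:=C_2R\,\theta\sum_{i\ge j}\|\mu_i-\tilde\mu(t_i)\|$ converges uniformly to $b$.

Let $\overline w-b-\psi$ have a local maximum at $(\hat s,\hat x)$ with $|\hat s|<t'$. We may assume that the maximum is strict and global, that $\psi$ has bounded derivatives, and that $\psi\to\infty$ as $|x|\to\infty$. Along a subsequence, $w_j^+-b_j-\psi(t_j,\cdot)$ has global maxima at points $(t_j,x)$ that tend to $(\hat s,\hat x)$. Put $\hat\pi:=\mathcal H[\psi](\hat s,\hat x)$, and use in \eqref{scheme} a price within $\theta$ of $\hat\pi$. Monotonicity and \eqref{taylor} give
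\[
C_2R\,\|\mu_j-\tilde\mu(t_j)\|=\frac{b_j-b_{j+1}}\theta\le\partial_t\psi(\hat s,\hat x)+\Gamma(\mu_j,\hat\pi)+o(1).
\]
By \eqref{gam} and $\|\mu_j-\tilde\mu(t_j)\|\le1$, it follows that
\[
\partial_t\psi(\hat s,\hat x)+\Gamma(\tilde\mu(\hat s),\hat\pi)+C_2(\|\hat\pi\|-R)^+\ge0 .
\]
The super-solution inequality for $\underline w+b$ is symmetric. By \eqref{barrier} and Lemma \ref{comp},
\[
W^+:=\overline w(0,x_0)\le\underline w(0,x_0)=:W^- .
\]
If $\mu$ is constant, take $\tilde\mu=\mu$ and let $R\to\infty$. This proves (ii).

\emph{Step 3: the rules.} Let $\hat x_j$ be the Euler scheme with $\hat x_0=x_0$ and increments $\sum_c(f\,o^c+\sigma y^c)$, where $(o,y)=\xi_{t_{j+1}}-\xi_{t_j}$. Let $\pi_j^+$ be the first minimizer in \eqref{scheme} at $\hat x_j$, and take $\delta=\theta^2$. Suppose that $D_j^\mu\le\delta$ on $A$ for all $j$. We always have $\langle\pi,o\rangle\le\theta\max\pi$, so on $A$ the conditional law of $(o,y)$ lies in $\mathcal P_j^+(\pi_j^+)$. Thus $w_j^+(\hat x_j)$ plus the accumulated discrete running cost is a supermartingale on $A$. The conditional $L^2$ error of the Euler scheme is $O(\sqrt\theta)$, uniformly over drivers. Hence $\E[\mathcal C|\F_0]\le w_0^+(x_0)+C\sqrt\theta$ on $A$, and this is at most $W^++\epsilon$ for small $\theta$. The rule $\pi^-$ is obtained from $w^-$ in the same way.
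\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
\emph{Step 1: adding one sampling time.} Let $\bar t=s_0<\dots<s_j=t<t'\le\bar t+\Delta$, and let
\[
Z:=(\xi|_{[0,\bar t]},\xi_{s_1},\dots,\xi_{s_j}).
\]
Suppose that $\E\Psi(Z)$ is determined by time $t$ for every bounded Lipschitz $\Psi$. We claim that $\E\Phi(Z,\xi_{t'}-\xi_t)$ is determined by time $t'$ for every bounded Lipschitz $\Phi$.

Fix $\epsilon>0$ and a compact set $\mathcal Z$ with $\mathbb P(Z\notin\mathcal Z)\le\epsilon$ for all drivers. By Assumption \ref{A2}, the inflow on $[t,t']$ is a continuous function of $Z$. For $\zeta\in\mathcal Z$, apply Lemma \ref{markov} to the state $\xi-\xi_t$, with $l=0$, $m=\Phi(\zeta,\cdot)$, and $\mu$ the derivative of the inflow at $Z=\zeta$. We obtain a number $W_\zeta\in[W^+,W^-]$ and rules $\pi_\zeta^\pm$ of tolerance $\delta_\zeta$. These rules use finitely many prices. So there is an open ball $\mathcal N_\zeta$ around $\zeta$ such that, on $\{Z\in\mathcal N_\zeta\}$,
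\[
\|\Phi(Z,\cdot)-\Phi(\zeta,\cdot)\|\le\epsilon,\qquad|D_i-D_i^\mu|\le\delta_\zeta/2\quad\text{for all }i .
\]
Cover $\mathcal Z$ by finitely many of these balls. Take a subordinate Lipschitz partition of unity $(\phi_\zeta)$ on $\mathcal Z$, and extend $\Psi:=\sum\phi_\zeta W_\zeta$ to a Lipschitz function bounded by $\|\Phi\|$.

Define $\pi^+$ on $[t,t']$ as follows. If $Z\in\mathcal Z$, choose among the selected balls containing $Z$ the first one with the least $W_\zeta$, and follow $\pi_\zeta^+$. Then $W_\zeta\le\Psi(Z)$. If $Z\notin\mathcal Z$, use the price $0$. Halve the tolerances, refine these finitely many rules to a common partition, and keep the least tolerance. By Lemma \ref{markov}, a driver that stays below $\pi^+$ satisfies $\E[\Phi|\F_t]\le\Psi(Z)+2\epsilon$ on $\{Z\in\mathcal Z\}$. Hence
\[
\E\Phi\le\E\Psi(Z)+2\epsilon(1+\|\Phi\|).
\]
Choosing the greatest $W_\zeta$ gives a rule $\pi^-$ and the corresponding lower bound, with the same $\Psi$. We now precede these rules by the rules for $\E\Psi(Z)$ on $[0,t]$, and the claim follows.

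\emph{Step 2: induction.} We show that $\E\Phi(\xi|_{[0,\bar t]})$ is determined by time $\bar t$ for all bounded Lipschitz $\Phi$, for $\bar t=0,\Delta,2\Delta,\dots,T$. This is trivial for $\bar t=0$. Assume it for $\bar t$, and let $\bar t':=(\bar t+\Delta)\wedge T$. Repeated use of Step 1 covers all bounded Lipschitz functions of $\xi|_{[0,\bar t]}$ and of finitely many values of $\xi$ in $(\bar t,\bar t']$. A bounded Lipschitz function on $\Xi_{\bar t'}$ is approximated by such functions through linear interpolation, in expectation and uniformly over drivers. So the statement holds for $\bar t'$.

\emph{Step 3: the cost.} Use the Euler scheme on grids that contain the discontinuity times of the coefficients, evaluating the coefficients at the linearly interpolated past. By the Burkholder-Davis-Gundy and Gronwall inequalities, its cost converges to $\mathcal J$ uniformly over drivers. That cost is the expectation of a bounded continuous function of finitely many values of $\xi$. By tightness, it is a uniform limit of the functionals of Step 2.
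\end{proof}

\section{Dependence of the Values on the Delays}\label{s5}

\begin{theorem}\label{main}
Let $r^n\to r$ in $[0,\infty)^k$. For the statements on sampled games, assume also that $r^n\in h_n\Z^k$ and $h_n\to0$.
\begin{enumerate}[(i)]
\item If $r^n\to(r,\chi)$, then for every game satisfying Assumption \ref{A1},
\[
\mathbb L(r^n)\to\mathbb L(r,\chi),\qquad\mathbb U(r^n)\to\mathbb U(r,\chi),\qquad\mathbb M^\pm(r^n,h_n)\to\mathbb M(r,\chi).
\]
The limits depend on the sequences only through $(r,\chi)$, and $\mathbb L(r,\chi)\le\mathbb M(r,\chi)\le\mathbb U(r,\chi)$.
\item If $\chi_{r^n}(z)$ fails to converge for some $z\in\Z^k$, then for each protocol there is a game whose values fail to converge. It has finite control sets and $f=\sigma=m=0$.
\end{enumerate}
\end{theorem}

To prepare the proof of (i), fix a protocol, a sequence $r^n\to(r,\chi)$ and an integer $N\ge2$. Let $G$ and $\tau$ be as in Lemma \ref{group}. The symbol $o(1)$ denotes deterministic quantities that tend to $0$ as $n\to\infty$, for fixed $N$, uniformly in the controls.

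\subsection*{Tilings}
Let $Q\subset G$ be the image of $\{0,\dots,N-1\}^k$, and let $\varpi$ be the image of the uniform distribution on this box. Give the points $y\in G$ independent standard exponential labels $\omega(y)$. The \emph{root} of $x\in G$ is $x-z$, where $z\in Q$ minimizes $\omega(x-z)/\varpi(z)$. The \emph{shape} at $y$ is
\[
S(y):=\{z\in Q:\ y\text{ is the root of }y+z\}.
\]
The nonempty sets $y+S(y)$ are the \emph{tiles}, and they partition $G$. Put $\rho(S):=\mathbb P(S(y)=S)$, which does not depend on $y$. A point $x$ is \emph{bad} if some $x-\gamma_i$ lies in another tile.

\begin{lemma}\label{tileG}
We have $\sum_S|S|\rho(S)=1$, and a given point is bad with probability at most $2k/N$.
\end{lemma}

\begin{proof}
The first claim follows from $\mathbb P(z\in S(y))=\varpi(z)$. For the second, let $p_y^-$ and $p_y^+$ be the smaller and the larger of $\varpi(x-y)$ and $\varpi(x-\gamma_i-y)$. A unit shift of the box moves a fraction $1/N$ of its points outside it. So $\sum p_y^-\ge1-1/N$ and $\sum p_y^+\le1+1/N$. Both $x$ and $x-\gamma_i$ have root $y$ if $\omega(y)/p_y^-<\omega(y')/p_{y'}^+$ for all $y'\ne y$. This event has probability at least $p_y^-/\sum p_{y'}^+$. Summing over $y$, the two roots agree with probability at least $(N-1)/(N+1)\ge1-2/N$.
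\end{proof}

We now copy this construction onto the time axis. Let $Q^*\subset G$ be the image of $\{-N,\dots,N\}^k$. For large $n$ we have $\chi_{r^n}=\chi$ on $\{-2N,\dots,2N\}^k$. Then $\tau_n(z):=\langle z,r^n\rangle$, computed with representatives in $\{-N,\dots,N\}^k$, is well defined and strictly increasing on $Q^*$. Moreover $\tau_n\to\tau$.

In protocols $\mathsf L$ and $\mathsf U$, choose $h_n\to0$ smaller than the gaps of $\tau_n(Q^*)$. In protocol $\mathsf M$, $h_n$ is given. In all cases the points of $s+\tau_n(Q^*)$ lie in distinct cells $[jh_n,(j+1)h_n)$. Give the cells independent exponential labels, and let $\omega(y)$ be the label of the cell containing $y$. The root of $s\in\R$ is $s-\tau_n(z)$, where $z\in Q$ minimizes $\omega(s-\tau_n(z))/\varpi(z)$. Almost surely there are no ties. Put
\[
S_n(y):=\{z\in Q:\ y\text{ is the root of }y+\tau_n(z)\}.
\]
Every time has a unique representation $s=y+\tau_n(z)$ with $z\in S_n(y)$. It is bad if some $s-r_i^n$ has another root. In protocol $\mathsf M$, the function $S_n$ is constant on cells.

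\begin{lemma}\label{tileR}
One can fix the labels for each $n$ so that the bad times in $[0,T]$ have measure at most $2kT/N+o(1)$ and
\begin{equation}\label{equi}
\sup_{t\le T}\Bigl|\int_0^t\one_{\{S_n(s-\tau_n(z))=S\}}ds-\rho(S)t\Bigr|=o(1)\qquad(z\in Q,\ S\subset Q).
\end{equation}
\end{lemma}

\begin{proof}
The events $\{S_n(y)=S\}$ and $\{y\text{ is bad}\}$ depend on the independent labels at $y+\tau_n(Q^*)$, in the same way as on $G$. Their probabilities are thus $\rho(S)$ and at most $2k/N$. The events at $y$ and $y'$ are independent unless $y-y'$ is within $h_n$ of the finite set $\tau_n(Q^*)-\tau_n(Q^*)$. So the integrals of their indicators over intervals of length at most $T$ have variance $O(h_n)$. These integrals are $1$-Lipschitz in $t$, so the sum of the errors in the statement has expectation $o(1)$. Choose labels for which this sum is at most its expectation.
\end{proof}

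From now on the tilings of the time axis are deterministic.

\subsection*{The driver of a play}
Choose finite $1/N$-nets $\mathrm U_N\ni\bar u$ and $\mathrm V_N\ni\bar v$ of $\mathrm U$ and $\mathrm V$, with Borel nearest-point projections. Put $\mathrm A_N:=\mathrm U_N\times\mathrm V_N$. Let $\hat a_s$ be the projection of $a_s$ for $s\ge0$, and let $\hat a_s:=\bar a$ for $s<0$.

A \emph{node} is a triple $(S,z,a)$ with $z\in S\subset Q$ and $a:S_{\le z}\to\mathrm A_N$, where $S_{\le z}:=\{z'\in S:z'\le z\}$. Let $\mathrm C$ be the set of nodes. For $s=y+\tau_n(z)\le T$ with $z\in S=S_n(y)$, put
\[
c_s:=\bigl(S,\ z,\ (\hat a_{y+\tau_n(z')})_{z'\in S_{\le z}}\bigr).
\]
Thus $c_s$ records the shape of the tile of $s$ and the actions played in it so far. Through \eqref{driver}, every play defines a driver.

The \emph{blocks} of $S$ are the level sets of $\tau$ in $S$. The times of one block of a tile lie within $o(1)$ of each other, while different blocks stay apart. An \emph{entry} is a triple $\kappa=(S,z,a)$, where $z$ is the first point of a block $z_1<\dots<z_b$ of $S$ and $a:S_{<z}\to\mathrm A_N$. Let $\mathrm K$ be the set of entries, and define
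\begin{equation}\label{Lam}
\Lambda_\kappa(\pi):=\val_{a(z_1)}\cdots\val_{a(z_b)}\sum_{i=1}^b\pi\bigl(S,z_i,a|_{S_{\le z_i}}\bigr),
\end{equation}
where the operators act over $\mathrm A_N$.

If $z=\min S$, put $I_t^\kappa:=\rho(S)t$. Otherwise, let $z^-$ be the predecessor of $z$ in $S$, put $c:=(S,z^-,a)$ and $\varrho:=\tau(z)-\tau(z^-)>0$, and define
\[
I^\kappa_t:=\rho(S)\one_{\{a\equiv\bar a\}}\,(t\wedge\varrho)+O^c_{(t-\varrho)^+}.
\]
Let $\Delta$ be the minimum of $T$ and all these numbers $\varrho$. Then Assumption \ref{A2} holds.

Finally, fix $\bar r>\sup_{n,i}r_i^n$ and an $\mathrm A$-valued step function $\eta^N$ within $1/N$ of $\eta$ in $L^2(-\bar r,0)$. For a node $c=(S,z,a)$, extend $a$ by $\bar a$ outside $S$, and define $\mathbf e(s,c)\in\mathrm E$ by
\[
\mathbf e(s,c)_i:=\begin{cases}\eta^N_{s-r_i},&s<r_i,\\ a(z-\gamma_i),&s\ge r_i,\end{cases}\qquad i=0,\dots,k .
\]
Let $\mathcal J_N$ be the cost of a driver for the coefficients $\psi(s,X,\mathbf e(s,c))$, $\psi=f,\sigma,l$. The essential point is that $\mathrm C,\mathrm K,\Lambda,I$ and $\mathcal J_N$ do not depend on $n$.

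\begin{lemma}\label{approx}
For every play with delays $r^n$, the following hold.
\begin{enumerate}[(i)]
\item $|J(r^n;u,v)-\mathcal J_N|\le CN^{-1/2}+o(1)$, where $C$ does not depend on $N$.
\item The set of times in $[0,t]$ at which a block with entry $\kappa$ starts has measure $I_t^\kappa+o(1)$, uniformly in $t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $s=y+\tau_n(z)$ is not bad, then $z-\gamma_i\in S_n(y)$ and $s-r_i^n=y+\tau_n(z-\gamma_i)$. For such $s\ge r_i\vee r_i^n$, the coordinate $\mathbf e(s,c_s)_i$ is the projection of $a_{s-r_i^n}$. On $[0,r_i\wedge r_i^n)$, the functions $\eta_{s-r_i^n}$ and $\eta^N_{s-r_i}$ are within $1/N+o(1)$ in $L^2$. By Lemma \ref{tileR}, $\int_0^T|e_s-\mathbf e(s,c_s)|^2ds\le C/N+o(1)$. Now use \eqref{stab}.

(ii) For $z=\min S$ this is \eqref{equi}. Otherwise put $\varrho_n:=\tau_n(z)-\tau_n(z^-)$, so that $\varrho_n\to\varrho$. A block with entry $\kappa$ starts at $s$ exactly when $c_{s-\varrho_n}=c$. The times $s\ge\varrho_n$ contribute $O^c_{(t-\varrho_n)^+}$. For $s<\varrho_n$, the condition says that $a\equiv\bar a$ and $S_n(s-\tau_n(z))=S$, and \eqref{equi} applies again.
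\end{proof}

\begin{lemma}\label{force}
Fix a price rule on $[0,T]$. For all large $n$, Player 1 has a strategy under which the driver stays below the rule, whatever the opponent does. Likewise, Player 2 has a strategy under which it stays above the rule. The strategy of Player 2 in protocol $\mathsf L$ and that of Player 1 in protocol $\mathsf U$ are delayed.
\end{lemma}

\begin{proof}
Call a block of a tile \emph{$j$-inner} if the cells containing its times lie in $(t_j,t_{j+1})$. Every time in $[t_j,t_{j+1}]$ that is not in a $j$-inner block lies within $o(1)$ of an endpoint. At such times the players use $\bar u$ and $\bar v$.

Let $s=y+\tau_n(z_i)$ belong to a $j$-inner block with entry $\kappa$. In \eqref{Lam}, take $\pi=\pi_j$, insert the projected actions already played in the tile, and carry out the operations for $z_{i+1},\dots,z_b$. What remains is a function $\phi_s$ of $a(z_i)\in\mathrm A_N$. The player makes an optimal move for $\val\phi_s$:
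\begin{itemize}
\item In protocol $\mathsf L$, Player 2 plays a maximin action, and Player 1 plays a best reply to the projection of $v_s$.
\item In protocol $\mathsf U$, the roles are exchanged.
\item In protocol $\mathsf M$, each player draws from an optimal mixed action of the matrix game $\phi_s$, which is constant on each cell.
\end{itemize}
The function $\phi_s$ depends only on $\pi_j$ and on actions in earlier cells. So the strategies are defined by induction along the partition generated by the cells and the $t_j$. They are admissible, and delayed in the stated cases.

Consider Player 1. At each time of the block, $\phi_s(\hat a_s)\le\val\phi_s$. In protocol $\mathsf M$ this holds in conditional expectation, given the information before the draw. At the first time of the block, $\val\phi_s=\Lambda_\kappa(\pi_j)$. If $s'$ is the next time of the block, then $\phi_s(\hat a_s)=\val\phi_{s'}$. At the last time, $\phi_s(\hat a_s)$ is the sum of the prices of the nodes visited in the block. So this sum is at most $\Lambda_\kappa(\pi_j)$, pathwise or in conditional expectation.

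Integrate over the starting times of the $j$-inner blocks. Since translations preserve Lebesgue measure, Lemma \ref{approx}(ii) gives
\[
\E\Bigl[\int_{t_j}^{t_{j+1}}\pi_j(c_s)\,ds\,\Big|\,\F_{t_j}\Bigr]\le\sum_\kappa\bigl(I^\kappa_{t_{j+1}}-I^\kappa_{t_j}\bigr)\Lambda_\kappa(\pi_j)+o(1).
\]
The error is uniform because the rule has finitely many prices. It is below the tolerance for large $n$. The argument for Player 2 is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part (i).} By Theorem \ref{det}, $\mathcal J_N$ is determined. Take $W_N$ and $\pi^\pm$ for $\epsilon=N^{-1/2}$; they do not depend on $n$. By Lemma \ref{force} and Remark \ref{fix}, for large $n$ Player 1 can keep the driver below $\pi^+$, and Player 2 can keep it above $\pi^-$. Let $\mathbb G_n$ be $\mathbb L(r^n)$, $\mathbb U(r^n)$ or either of $\mathbb M^\pm(r^n,h_n)$, according to the protocol. Lemma \ref{approx}(i) gives
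\[
\limsup_{n\to\infty}|\mathbb G_n-W_N|\le CN^{-1/2}.
\]
Since $N$ is arbitrary, $\mathbb G_n$ converges, and $\mathbb M^+$ and $\mathbb M^-$ have the same limit. Two sequences with the same $(r,\chi)$ can be interlaced, so they give the same limit.

The three protocols share $\mathrm C,\mathrm K,I,\mathcal J_N$, and $\Lambda_\kappa^{\mathsf L}\le\Lambda_\kappa^{\mathsf M}\le\Lambda_\kappa^{\mathsf U}$. Hence in protocol $\mathsf L$ Player 1 can also keep the driver below the rule $\pi^+$ of protocol $\mathsf M$, with the excess computed from $\Lambda^{\mathsf M}$. This gives $\mathbb L(r,\chi)\le\mathbb M(r,\chi)$. The other inequality is symmetric.

\emph{Part (ii).} Replacing $z$ by $-z$ if necessary, we may assume that each of $\langle z,r^n\rangle>0$ and $\langle z,r^n\rangle\le0$ holds infinitely often. Write the positive part $z^+$ as a sum of unit vectors with indices $i_1,\dots,i_P$. Write the negative part $z^-$ as a sum with indices $j_1,\dots,j_{P'}$. Let $\mathrm U=\{\pm1\}^{P+1}$ and $\mathrm V=\{\pm1\}^{P'+1}$, take any history, and let
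\[
l:=u_s^Pv_s^{P'}+\sum_{b=1}^P\bigl|u_s^b-u^{b-1}_{s-r_{i_b}}\bigr|-\sum_{b=1}^{P'}\bigl|v_s^b-v^{b-1}_{s-r_{j_b}}\bigr| .
\]
Each player passes a sign along a chain of registers and pays for every change. Fix one of the delay vectors $r^n$, call it $r$, and put $\varrho^\pm:=\langle z^\pm,r\rangle$. Let $\bar\varrho$ bound $\varrho^\pm$ for all $n$, and take $T:=3\bar\varrho+1$.

Suppose that Player 1 copies faithfully, that is, $u_s^b=u^{b-1}_{s-r_{i_b}}$. Then $u_s^P=u^0_{s-\varrho^+}$ for $s\ge\bar\varrho$. By the triangle inequality, the total penalty of Player 2 is at least $\int_{\bar\varrho}^T|v_s^{P'}-v^0_{s-\varrho^-}|ds$. Therefore
\[
J\le\bar\varrho+\E\int_{\bar\varrho}^Tu^0_{s-\varrho^+}v^0_{s-\varrho^-}\,ds .
\]
If Player 2 copies faithfully, the reverse inequality holds with $-\bar\varrho$ as the first term.

If $\varrho^+>\varrho^-$, Player 2 uses the delayed strategy $v_s^0=u^0_{s-(\varrho^+-\varrho^-)}$. The value is then at least $T-2\bar\varrho=\bar\varrho+1$. If $\varrho^+\le\varrho^-$ in protocol $\mathsf L$, or $\varrho^+<\varrho^-$ in protocol $\mathsf M$, Player 1 uses $u_s^0=-v^0_{s-(\varrho^--\varrho^+)}$. If $\varrho^+=\varrho^-$ in protocol $\mathsf M$, Player 1 tosses a fair coin in each cell. In these cases the value is at most $\bar\varrho$. So the values diverge in protocols $\mathsf L$ and $\mathsf M$. For protocol $\mathsf U$, exchange the players and change the sign of $l$.
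\end{proof}

\begin{corollary}\label{cor}
Consider games satisfying Assumption \ref{A1}.
\begin{enumerate}[(i)]
\item The functions $\mathbb L$ and $\mathbb U$ are continuous at $r$ for every game if and only if $r_1,\dots,r_k$ are linearly independent over $\mathbb Q$.
\item Let $r(\epsilon)$ be real analytic near $\epsilon=0$ and lie in $[0,\infty)^k$ for $\epsilon\ge0$. Then $\mathbb L(r(\epsilon))$ and $\mathbb U(r(\epsilon))$ have limits as $\epsilon\downarrow0$.
\item For every $r$, the number $\mathbb M(r):=\mathbb M(r,\chi_r)$ is well defined and lies in $[\mathbb L(r),\mathbb U(r)]$. It is the limit of $\mathbb M^\pm(r^n,h_n)$ whenever $h_n\to0$, $r^n\in h_n\Z^k$, $r^n\to r$, and each $r^n$ satisfies the integer relations of $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Constant sequences show that $\mathbb L(r,\chi_r)=\mathbb L(r)$ and $\mathbb U(r,\chi_r)=\mathbb U(r)$. If the delays are independent, then $r^n\to r$ implies $r^n\to(r,\chi_r)$. If $\langle z,r\rangle=0$ with $z\ne0$, interlace $r$ with a sequence $r^n\to r$ such that $\langle z,r^n\rangle\ne0$, and apply Theorem \ref{main}(ii). This proves (i). Each analytic function $\langle z,r(\epsilon)\rangle$ has constant sign for small $\epsilon>0$, which gives (ii). Part (iii) follows from Lemma \ref{group}(ii) and Theorem \ref{main}(i).
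\end{proof}

For one delay, the values are therefore continuous on $(0,\infty)$ and have a limit at $0$. For two delays with $r_1>0$ fixed, they have one-sided limits in $r_2$ everywhere, and they can jump only where $r_2/r_1$ is rational.

\section{Vanishing Delays and Effective Hamilton-Jacobi-Isaacs Equations}\label{s6}

Fix a protocol and a limiting pattern $\chi$, with group $G$. For $g\in C(\mathrm E)$ and a finite set $F=\{z_1<\dots<z_j\}\subset G$, put
\[
\Val_F(g):=\val_{a(z_1)}\cdots\val_{a(z_j)}\sum_{z\in F}g\bigl(a(z),a(z-\gamma_1),\dots,a(z-\gamma_k)\bigr),
\]
where $a=\bar a$ outside $F$. In this game the players fill the sites of $F$ in increasing order. Let $\Val_F^N$ be the same quantity with actions in $\mathrm A_N$, and let
\[
\mathbb H^N(g):=\sum_S\rho(S)\Val_S^N(g).
\]
A sequence of finite nonempty sets $F\subset G$ is a \emph{F\o lner sequence} if $|F\triangle(F+\gamma_i)|=o(|F|)$ for each $i$. Such sequences exist, since $G$ is a free abelian group of finite rank.

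\begin{proposition}\label{cell}
The limit
\[
\mathbb H_\chi(g):=\lim\frac{\Val_F(g)}{|F|}
\]
exists along every F\o lner sequence and does not depend on the sequence. The functional $\mathbb H_\chi$ is monotone, commutes with the addition of constants, and vanishes at $0$. Moreover $\mathbb H^N\to\mathbb H_\chi$ uniformly on compact subsets of $C(\mathrm E)$.
\end{proposition}

\begin{proof}
Let $\epsilon_N$ be the largest change of $g$ under projection of its arguments onto $\mathrm A_N$. Then $\epsilon_N\to0$ and $|\Val_F(g)-\Val_F^N(g)|\le\epsilon_N|F|$.

Take the random tiling of $G$, and let $F'$ be the union of the tiles with root in $F$. Then $|F\triangle F'|=o(|F|)$, uniformly in the labels. Viewing both games as games on $F\cup F'$, we get $\Val^N_F(g)-\Val^N_{F'}(g)=o(|F|)$. In the term of each site of $F'$, replace the actions outside its tile by $\bar a$. Only bad sites are affected, each by at most $2\|g\|$. The new payoff is a sum of functions of disjoint sets of variables. Since $\val$ commutes with the addition of constants, its iterated value is $\sum_{y\in F}\Val^N_{S(y)}(g)$. Taking expectations and using Lemma \ref{tileG},
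\[
\limsup\Bigl|\frac{\Val_F(g)}{|F|}-\mathbb H^N(g)\Bigr|\le\epsilon_N+\frac{4k\|g\|}N .
\]
So the limit exists and equals $\lim_N\mathbb H^N(g)$. It inherits the stated properties from $\Val_F/|F|$. The functionals $\mathbb H^N$ are $1$-Lipschitz because $\sum|S|\rho(S)=1$, so they converge uniformly on compact sets.
\end{proof}

\begin{theorem}\label{hom}
Let Assumption \ref{A1} hold. Suppose that $f,\sigma,l$ depend on the state only through $x_s$, and that $m$ depends only on $x_T$. Let $r^n\to(0,\chi)$, and define $\mathcal H$ by \eqref{ham} with $\mathrm C=\mathrm E$. For each protocol, the equation
\begin{equation}\label{eff}
\partial_tw+\mathbb H_\chi\bigl(\mathcal H(t,x,\partial_xw,\partial_{xx}w)\bigr)=0,\qquad w(T,\cdot)=m,
\end{equation}
has a unique bounded continuous viscosity solution on $[0,T]\times\R^d$. The corresponding limit in Theorem \ref{main} equals $w(0,x_0)$.
\end{theorem}

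\begin{proof}
Lemma \ref{comp} gives comparison for \eqref{eff}, and hence uniqueness. The functions $m_\epsilon\pm C(\epsilon+(T-t)/\epsilon)$ are super- and sub-solutions. So Perron's method \cite[Section 4]{CIL} gives a bounded continuous solution $w$ for $t\in(-T,T]$.

Since $r=0$, we have $\tau=0$ in Section \ref{s5}. Each nonempty shape is then a single block, the entries are the nonempty shapes, $I_t^S=\rho(S)t$ and $\Delta=T$. The map $\mathbf e$ does not depend on $s$, and $\Lambda_S(g\circ\mathbf e)=\Val_S^N(g)$. Because $\sum|S|\rho(S)=1$, the number $\sum\rho(S)\Lambda_S(\pi)$ lies between $\min\pi$ and $\max\pi$. Hence $\Gamma(\rho,g\circ\mathbf e)=\mathbb H^N(g)$.

Apply Lemma \ref{markov} on $[0,T]$ to the coefficients of $\mathcal J_N$, with $\mu\equiv\rho$. It gives a sub-solution $\overline w^N$ and a super-solution $\underline w^N$ of \eqref{eff} with $\mathbb H^N$ in place of $\mathbb H_\chi$. Both are within $C\sqrt{T-t}$ of $m$, uniformly in $N$. Let $\mathbb G$ be the limit of the values. Lemmas \ref{approx} and \ref{force} give
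\[
\underline w^N(0,x_0)-CN^{-1/2}\le\mathbb G\le\overline w^N(0,x_0)+CN^{-1/2}.
\]
By Proposition \ref{cell}, the Hamiltonians converge locally uniformly. So the upper half-relaxed limit of $\overline w^N$ is a sub-solution of \eqref{eff} \cite[Section 6]{CIL}, and it is at most $w$ by Lemma \ref{comp}. Likewise the lower half-relaxed limit of $\underline w^N$ is at least $w$. Therefore $\mathbb G=w(0,x_0)$.
\end{proof}

\begin{remark}
If $r^n=0$, then $G=\{0\}$ and $\mathbb H_\chi(g)=\val_ag(a,\dots,a)$. So \eqref{eff} is the classical equation of \cite{FS} or \cite{BLQ}. If $k=1$ and $r^n>0$, then $G=\Z$, and the lower Hamiltonian is
\[
\mathbb H_\chi(g)=\lim_{j\to\infty}\frac1j\max_{v_1}\min_{u_1}\cdots\max_{v_j}\min_{u_j}\sum_{i=1}^jg\bigl((u_i,v_i),(u_{i-1},v_{i-1})\bigr).
\]
For finite control sets this is the value of a mean-payoff game in the sense of \cite{EM}. For $r^n=\epsilon_n(1,\vartheta)$ with $\vartheta>0$ irrational, the game is played on $\Z^2$ in the order of $z_1+\vartheta z_2$. For $r^n=(\epsilon_n,\epsilon_n^2)$, it is played on $\Z^2$ in lexicographic order.
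\end{remark}

\begin{corollary}\label{examples}
In the setting of Theorem \ref{hom}, the following hold for each protocol.
\begin{enumerate}[(i)]
\item Let $\mathrm U,\mathrm V$ be convex. Suppose that every function $\mathcal H(t,x,q,P)$ is convex in the $k+1$ actions of Player 1 jointly, and concave in those of Player 2. Then the values converge to the value of the undelayed game along every sequence $r^n\to0$.
\item Take any two undelayed Markovian games that differ only in their coefficients $(f,\sigma,l)$. There is a game with one delay whose value at $r=0$ is that of the first game, and whose limit as $r\downarrow0$ is the value of the second.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $g=\mathcal H(t,x,q,P)$. The function $g(a,\dots,a)$ has a saddle point $(u^*,v^*)$, with value $g^*$. Let Player 1 play $u^*$ at all sites of $F$. The averages of $v(z-\gamma_i)$ over $F$ agree up to $o(1)$ along a F\o lner sequence. So Jensen's inequality gives $\mathbb H_\chi(g)\le g^*$. Symmetrically $\mathbb H_\chi(g)\ge g^*$. Thus \eqref{eff} does not depend on $\chi$. Every subsequence of $r^n$ has a further subsequence with convergent patterns, and the claim follows.

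(ii) Add one bit to the action of each player. If both bits equal their values at time $s-r$, use the coefficients of the first game at the present actions. Otherwise use those of the second game. For $r=0$, only the first game is ever used. On $G=\Z$, either player can force the second game at all sites by alternating his bit. Hence $\mathbb H_\chi(\mathcal H)$ is the Hamiltonian of the second game. Apply Theorem \ref{hom} in both cases.
\end{proof}

By (ii), the Isaacs condition for the undelayed game is neither necessary nor sufficient for the lower and upper values to have the same limit.

\begin{remark}
Two one-player examples with $k=2$ show how irregular $\mathbb H_\chi$ can be.
\begin{enumerate}[(1)]
\item Let $\mathrm U$ be the unit circle in $\mathbb C$. Take $\lambda_1,\lambda_2\in\mathrm U$ with $\lambda^z:=\lambda_1^{z_1}\lambda_2^{z_2}\ne1$ for $z\ne0$, and let $g=|u^0-\lambda_1u^1|+|u^0-\lambda_2u^2|$. If $G=\Z^2$, the choice $u(z)=\lambda^z$ gives $\mathbb H_\chi(g)=0$. If $\chi(z)=0$ for some $z\neq0$, the triangle inequality along the closed paths given by $z$ yields $\mathbb H_\chi(g)\ge|1-\lambda^z|/(|z_1|+|z_2|)$. So for $l=g$ and $m=0$, the limit of the value along $\epsilon(1,\vartheta)$ vanishes exactly when $\vartheta$ is irrational.
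\item Let $G=\Z^2$, let $\mathrm U$ be a finite set of Wang tiles, and let $g$ count the mismatches of a tile with its left and lower neighbors. If the plane cannot be tiled, then some square cannot be tiled. Hence $\mathbb H_\chi(g)=0$ exactly when the plane can be tiled. This question is undecidable by Berger's theorem \cite{Be}.
\end{enumerate}
\end{remark}

Several problems remain open. Our argument gives no rate of convergence, and it identifies the limit with the solution of an equation only when $r=0$ and the state is Markovian. We have not treated the recursive objective of \cite{Mo}. Finally, for two or more time-varying delays the maps $s\mapsto s-r_i(s)$ need not commute, and the construction of Lemma \ref{tileG} is no longer available. We do not know what replaces the sign pattern in that case.

\end{document}
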